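# Sharp Conditional Coverage of Adaptive Conformal Prediction on Drifting Stream Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts on river and road networks need prediction sets that remain valid while the error distribution drifts. STACI (Zhang et al., 2025) builds such sets from a topology-aware ellipsoid and an adaptive confidence level, but its conditional coverage theorem assumes i.i.d. errors and no adaptation. We prove a finite-sample expansion of the coverage of STACI conditional on the entire past. It holds at every test time and for every step size, without independence, stationarity or mixing. In the original setting, it improves the dependence on the estimation error $\omega$ from $\sqrt\omega$ to the optimal order $\omega$. Under drift, it shows that adaptation cancels the lag of a sliding calibration window to first order. For drift of speed $\delta$ and Hölder smoothness $\beta\le2$, STACI with an accurate forecaster attains the coverage gap $\delta^{\beta/(2\beta+1)}$, which is minimax among all convex prediction sets. No such rule that treats a fixed window symmetrically can do better than $\delta^{1/3}$.

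## 1 Introduction

Sensors on a river or highway record a multivariate time series whose coordinates are linked by the direction of flow [2]. Operators act on one forecast at a time. They therefore need a joint prediction set that has its advertised coverage now, given everything observed so far.

Zhang et al. [1] proposed Spatio-Temporal Adaptive Conformal Inference (STACI) for this task. It scores residuals using both their sample covariance and a covariance derived from the network. It calibrates on $n$ recent residuals and updates the confidence level by adaptive conformal inference (ACI) [3] with step size $\gamma$. Their main result, Theorem 1 of [1], is

$$\big|\mathbb P(Y_{T+1}\in\mathcal C_{T+1}\mid X_{T+1}=x)-(1-\alpha)\big|\le(4L+2)\sqrt\omega+2L\omega+O\big(\sqrt{\log n/n}\big).\tag{1}$$

Here $L$ is a Lipschitz constant for the score distribution, and $\omega$ collects the errors in the forecast and the score matrix.

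This guarantee leaves out two central features of the problem. (i) *Adaptation*: it does not cover $\gamma>0$, for which [1] gives only a long-run average guarantee. (ii) *Drift*: it assumes i.i.d. errors. A finite-sample bound with adaptation and distribution shift is posed as an open problem in [1].

We prove such a bound without changing the algorithm. The coverage gap splits into a martingale, a filtered version of the window's lag, and a remainder. The filter removes constants, and a linear trend produces a nearly constant lag. Hence the window and the adaptive level together correct drift to second order.

Our contributions are the following.

- We expand the past-conditional coverage of STACI for arbitrarily dependent bounded errors (Theorem 1). For i.i.d. errors, the right side of (1) improves to $O(L\omega)$, and the cost of adaptation is identified with its exact leading constant.
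- We show that adaptation replaces the first-order drift penalty by a second-order one (Theorem 2). For twice differentiable drift, the gap improves from $\delta^{1/3}$ to $\delta^{2/5}$.
- We prove matching lower bounds (Theorem 3).

## 2 Related Works

The bound (1) follows the analyses of Xu and Xie [4] and Xu, Jiang and Xie [5]. For time series on graphs, Dua et al. [6] bound marginal coverage at a fixed level and obtain long-run coverage with ACI. Li et al. [7] give a per-time bound for adaptive ellipsoids that is linear in the covariance error under a stability assumption. In their bound the effect of ACI is an assumed tracking term. Opoku and Banahene [8] bound conditional coverage around the current level $1-\alpha_t$, rather than the target $1-\alpha$.

Gibbs and Candès [3] bound the mean squared coverage error of ACI in a stationary hidden Markov model, using a term of order $\gamma$ and a first-order drift term. Zaffran et al. [9] study the stationary behavior of ACI with a known quantile function. Angelopoulos et al. [10] show that constant step sizes cause persistent oscillation. The order $\sqrt\gamma$ of the fluctuations is thus known in idealized settings. We obtain it with a score and a quantile function that are both refitted on the calibration window.

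The guarantees under drift known to us charge for distances between error laws [6, 11, 12, 13]. For a trend of speed $\delta$, balancing this charge against sampling error gives $\delta^{1/3}$. Liang et al. [13] establish minimax training-conditional regret in a framework of this kind. Closest to our rates, Halkiewicz [12] obtains marginal coverage error $T^{-\beta/(2\beta+1)}$ for rolling windows when $\sup_x|F_t(x)-F_s(x)|\lesssim(|t-s|/T)^\beta$. For $\beta>1$, that condition excludes even a linear trend on the time scale $T$. Our classes contain such trends, and our new rates are those for $1<\beta\le2$.

Removing the bias of a smoother by smoothing its errors is classical, as in Tukey's twicing [14] and Brown's double exponential smoothing [15]. Conformal PID control [16] also combines a score forecast with error feedback, with long-run guarantees. We show that sliding-window ACI already achieves this bias cancellation for conditional coverage. Our Lemma 1 is a chaining bound related to those of Mineiro and Howard [17], and the lower bounds use Le Cam's two-point method [19].

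## 3 Problem

We observe $Y_t=f(X_t)+\epsilon_t\in\mathbb R^I$ at $I$ sites, adapted to a filtration $(\mathcal F_t)$. The history $X_t$ and the forecast $\hat Y_t$ are $\mathcal F_{t-1}$-measurable. This includes a model trained before calibration, as in [1], and a model retrained online. Write

$$\Delta_t=f(X_t)-\hat Y_t,\qquad R_t=Y_t-\hat Y_t=\epsilon_t+\Delta_t .$$

Let $P_t$ be the conditional law of $\epsilon_t$ given $\mathcal F_{t-1}$. It may be random and may change with $t$.

At a test time $t>T$, STACI uses a deterministic window $W_t$ of $n$ consecutive earlier times. The window may be frozen, or it may be the *sliding window* $\{t-n,\dots,t-1\}$. Let $\bar R_t$ and $\hat\Sigma_t$ be the sample mean and covariance of the residuals in $W_t$, and put $\hat\epsilon_{t,i}=R_i-\bar R_t$. The score matrix of [1] is

$$A_t=(1-\lambda)\hat\Sigma_t^{-1}+\lambda\hat\Sigma_{\mathcal G}^{-1},\tag{2}$$

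where $\hat\Sigma_{\mathcal G}$ is the tail-up covariance of the network. We allow any $\mathcal F_{t-1}$-measurable $A_t\succeq0$.

Let $k_t=\lceil(n+1)(1-\alpha_t)\rceil$, and let $\hat Q_t$ be the $k_t$-th smallest of the scores $\hat\epsilon_{t,i}^\top A_t\hat\epsilon_{t,i}$, $i\in W_t$. Set $\hat Q_t=+\infty$ if $k_t>n$, and $\hat Q_t=-\infty$ if $k_t\le0$. Starting from $\alpha_{T+1}=\alpha\in(0,1)$, with $\gamma\in[0,1]$, STACI computes

$$\mathcal C_t=\{y:(y-\hat Y_t-\bar R_t)^\top A_t(y-\hat Y_t-\bar R_t)\le\hat Q_t\},\qquad \alpha_{t+1}=\alpha_t+\gamma\big(\alpha-\mathbf 1\{Y_t\notin\mathcal C_t\}\big).$$

Our goal is to control the *conditional coverage gap*

$$G_t=\mathbb P(Y_t\in\mathcal C_t\mid\mathcal F_{t-1})-(1-\alpha).$$

By Jensen's inequality, an $L^p$ bound on $G_t$ also bounds the gap conditional on $X_t$ alone.

## 4 Proposed Framework

The following quantities are used only in the analysis.

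**Reference Scores and Estimation Error.** For each $t>T$, take a list of $N$ pairs $(c,A)$ of a center and a matrix. The list must be known before the window begins, that is, $\mathcal F_{\min W_t-1}$-measurable. Select a pair $(c_t,A_t^\circ)$ from it in any $\mathcal F_{t-1}$-measurable way, and put $s_t(x)=(x-c_t)^\top A_t^\circ(x-c_t)$. Let $\nu_t$ be the smallest number with

$$\frac1n\sum_{i\in W_t}\|\hat\epsilon_{t,i}-(\epsilon_i-c_t)\|^2\le\nu_t^2,\qquad\|\hat\epsilon_{t,t}-(\epsilon_t-c_t)\|\le\nu_t .$$

With the constants $b$ and $r$ of Assumptions 1 and 2 below, define

$$\omega_t=rb\,\nu_t+b^2\|A_t-A_t^\circ\|.$$

The setting of [1] is $N=1$ with the pair $(0,A)$, where $A$ is the limit of the score matrices. There $\omega_t$ is at most the $\omega$ in (1).

**Drift.** For a signed measure $\pi$, write $\|\pi\|_{\rm TV}=\sup_U|\pi(U)|$, where $U$ ranges over Borel sets. Put $d_t=\max_{i\in W_t}\|P_t-P_i\|_{\rm TV}$. Let $v_t$ be the smallest $v\ge0$ such that

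$$|P_t(U)-P_i(U)|\le vP_t(U)+v^2\qquad\text{for all }U\text{ and all }i\in W_t.\tag{3}$$

Then $v_t\le1$ and $v_t^2\le d_t\le2v_t$. If the likelihood ratios $dP_i/dP_t$ are within $v$ of one, then $v_t\le v$.

**Lag and Feedback.** Let $q_t$ be the $(1-\alpha)$-quantile of $s_t$ under $P_t$, and let $E_t^*=\{x:s_t(x)\le q_t\}$. With $\bar P_t=n^{-1}\sum_{i\in W_t}P_i$, the *lag* of the window is

$$B_t=P_t(E_t^*)-\bar P_t(E_t^*).$$

Put $\rho_j=\gamma(1-\gamma)^{j-1}$ and $\xi_i=\mathbf 1\{Y_i\notin\mathcal C_i\}-\mathbb P(Y_i\notin\mathcal C_i\mid\mathcal F_{i-1})$. Define the feedback filter and the feedback noise by

$$(\mathcal Hx)_t=x_t-\sum_{j=1}^{t-T-1}\rho_jx_{t-j},\qquad M_t=\sum_{j=1}^{t-T-1}\rho_j\xi_{t-j}.$$

## 5 Theoretical Analysis

We establish three properties of STACI:

1. Validity at each test time (Theorem 1).
2. Cancellation of first-order drift (Theorem 2).
3. Optimality of the resulting rates (Theorem 3).

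We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. At the test time $t$ under study, $[x]_p=\max_{T<i\le t}\|x_i\|_p$. The letter $C$ denotes an absolute constant unless stated otherwise. All proofs are in Appendix A.

### 5.1 Coverage Validity

**Assumption 1 (Bounded errors).** Almost surely, $\|\epsilon_t\|\le b$ for all $t$.

**Assumption 2 (Regular reference scores).** Every pair $(c,A)$ in the list for time $t$ has $\|c\|\le b$, $A\succeq0$ and $\|A\|\le r$. For each $i\in W_t\cup\{t\}$, the CDF of $(x-c)^\top A(x-c)$ under $P_i$ is $L$-Lipschitz.

**Remark 1.** For i.i.d. errors these conditions are contained in Assumptions 2 and 3 of [1], with $b^2=\kappa_1I$. (We read their boundedness condition as $\|\epsilon_t\|^2\le\kappa_1I$, the scaling used in their proof and in [5].) We do not assume that $A_t$ converges. If it ranges over a family of regular matrices, the list can be a net of that family.

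Put $K=4Lrb^2$. Reference scores lie in $[0,4rb^2]$, so $K\ge1$. Define

$$\eta_p=\big[\min(1,L\omega)\big]_p+\sqrt{\frac{p+\log(2KN)}{n}}.$$

**Theorem 1 (Validity).** *Under Assumptions 1 and 2, for every $\gamma\in[0,1]$, $t>T$ and $p\ge1$,*

$$\big\|G_t-M_t-(\mathcal HB)_t\big\|_p\le C\big(\eta_p+p\gamma+[v]_{2p}^2\big).\tag{4}$$

*Moreover, $\|M_t\|_p\le C\sqrt{p\gamma}$ and*

$$\|G_t\|_p\le C\big(\eta_p+\sqrt{p\gamma}+[d]_p\big).\tag{5}$$

**Remark 2.** Markov's inequality gives $|G_t|\le e\|G_t\|_p$ with probability at least $1-e^{-p}$. The theorem also covers drift with stationary first differences, the example suggested in [1]. Suppose $P_t$ is a 1-Lipschitz function, in total variation, of a real parameter whose increments have $L^2$ norm $\delta$. For the sliding window, $[d]_2\le n\delta$. If the increments are martingale differences, Doob's inequality gives $[d]_2\le4\sqrt n\,\delta$.

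**Corollary 1 (I.i.d. errors).** *Suppose in addition that every $P_t$ equals one fixed law with mean zero, and that the list is a single fixed pair $(0,A)$. If $\gamma=0$, then*

$$\|G_t\|_2\le CL[\omega]_2 .$$

*For every $\gamma\in[0,1]$, with $C_\alpha$ depending only on $\alpha$,*

$$\big|\,\|G_t\|_2-\sigma_t\big|\le C_\alpha\big(L[\omega]_2+\gamma\big),\qquad\sigma_t^2=\alpha(1-\alpha)\frac{\gamma}{2-\gamma}\Big(1-(1-\gamma)^{2(t-T-1)}\Big).$$

**Remark 3.** The first bound removes both the $\sqrt\omega$ term and the $\sqrt{\log n/n}$ term from (1). The proof of (1) treats the errors as i.i.d. after conditioning on $X_{T+1}=x$. When that is justified, as with exogenous covariates, Corollary 1 applies under the conditional law and bounds the left side of (1) for that $x$. For the values $\alpha=0.05$ and $\gamma=0.01$ used in [1], $\sigma_t$ tends to about $0.015$.

### 5.2 Cancellation of Drift

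The bound (5) is of first order in the drift. The expansion (4) gives more, because the lag enters only through $\mathcal H$. For the sliding window, define

$$w_t=\max_{i,j}\|P_t-P_{t-i}-P_{t-j}+P_{t-i-j}\|_{\rm TV},\qquad u_t=\max_j\ \min\Big\{1,\ L\sup_{\|x\|\le b}|s_t(x)-s_{t-j}(x)|\Big\}.$$

Here $1\le i\le n$ and $1\le j\le\min(n,t-T-1)$, and an empty maximum is zero. Thus $w_t$ is a second difference of the error laws, and $u_t$ measures the movement of the reference score.

**Theorem 2 (Second-order validity).** *Under Assumptions 1 and 2, with the sliding window and $1/n\le\gamma\le1$, for every $t>T$ and $p\ge1$,*

$$\|G_t\|_p\le C\Big(\eta_p+\sqrt{p\gamma}+[w]_p+[v]_{2p}\big([v]_{2p}+[u]_{2p}\big)\Big)+(1-\gamma)^{t-T-1}.$$

To obtain rates, let $\mu$ be the uniform law on the unit ball of $\mathbb R^I$, with $I\ge2$. For $0<\beta\le2$ and $0<\delta<1$, let $\mathcal P(\beta,\delta)$ be the following class. Each $\epsilon_t$ is independent of $\mathcal F_{t-1}$ and has $\mu$-density $\varphi(\delta t,\cdot)$, where $\frac12\le\varphi\le\frac32$. For all $x,y,y'$:

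- if $\beta\le1$, then $|\varphi(y,x)-\varphi(y',x)|\le|y-y'|^\beta$;
- if $\beta>1$, then $|\partial_y\varphi|\le1$ and $|\partial_y\varphi(y,x)-\partial_y\varphi(y',x)|\le|y-y'|^{\beta-1}$.

Both the mean and the covariance may drift.

**Corollary 2 (Rates).** *Let the errors belong to $\mathcal P(\beta,\delta)$, and let $\bar\nu=\sup_i(\mathbb E\|\Delta_i\|^2)^{1/2}$. Let $A_t=\Psi(\hat\Sigma_t)$ whenever $\hat\Sigma_t\succ0$, where $\Psi$ is a locally Lipschitz map of the positive definite matrices into themselves. Use the sliding window with $n=\lceil\delta^{-2\beta/(2\beta+1)}\rceil$ and $\gamma=1/n$. Then, for every $t\ge T+1+n\log n$,*

$$\|G_t\|_2\le C_{I,\Psi}\big(\delta^{\beta/(2\beta+1)}+\bar\nu\big).$$

**Remark 4.** The matrix (2) has this form for every $\lambda\in[0,1]$, provided $\hat\Sigma_{\mathcal G}\succ0$ is fixed or is a locally Lipschitz function of $\hat\Sigma_t$. The tail-up model need not be correct.

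### 5.3 Optimality

In parts (a) and (b) below, $f=0$ and $\hat Y_t=0$. A *rule* is a measurable map from $Y_1,\dots,Y_{t-1}$, and possibly an independent random seed included in $\mathcal F_{t-1}$, to a convex set $\mathcal C_t$. It is *window-symmetric* if it depends on the data only through the unordered collection $\{Y_{t-n},\dots,Y_{t-1}\}$, for a fixed $n<t$. STACI with $\gamma=0$ and $A_t=\Psi(\hat\Sigma_t)$ is window-symmetric.

**Theorem 3 (Lower bounds).** *Let $\alpha<1/2$. There is $c_*>0$, depending only on $I$ and $\alpha$, such that (a) and (b) hold for all $t$ and $\delta$.*

*(a) For $0<\beta\le2$, every rule satisfies $\sup_{\mathcal P(\beta,\delta)}\mathbb E|G_t|\ge c_*\delta^{\beta/(2\beta+1)}$.*

*(b) For $1<\beta\le2$ and every $n$, every window-symmetric rule satisfies $\sup_{\mathcal P(\beta,\delta)}\mathbb E|G_t|\ge c_*\delta^{1/3}$.*

*(c) If $\alpha<1/4$, there is an instance of Corollary 1, with $I=1$, $\gamma=0$ and fixed $L,r,b$, in which $\|\omega_{T+1}\|_2$ is arbitrarily small and $\|G_{T+1}\|_2\ge L\|\omega_{T+1}\|_2/8$.*

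Hence STACI is minimax over $\mathcal P(\beta,\delta)$ for all $\beta\le2$. For $\beta>1$, adaptation improves the exponent of the conditional coverage gap, and no choice of window length at $\gamma=0$ can replace it.

## 6 Limitation

The errors are assumed bounded, as in [1]. The tuning in Corollary 2 uses $\beta$ and $\delta$. We do not claim optimal dependence on the dimension $I$, and we do not obtain faster rates for $\beta>2$. The lower bounds concern convex sets, which include ellipsoids and boxes. This paper contains no experiments.

## 7 Conclusion

We extended the validity theorem of STACI to an adaptive level, dependent and drifting errors, and conditioning on the whole past, with optimal order in the estimation error. The sliding window and the adaptive level together attain the minimax coverage rate up to smoothness two. Choosing $n$ and $\gamma$ from the data while retaining this rate is a natural next question.

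## A Theoretical Proofs

### A.1 Proof of Theorem 1

We use Freedman's inequality [18] in the following form. Let $S$ be a sum of martingale differences bounded by 1 in absolute value, with predictable quadratic variation at most $\sigma^2$. Then $\mathbb P(|S|>\sqrt{2\sigma^2y}+y)\le2e^{-y}$ for $y>0$.

**Lemma 1.** *Let $V_1,\dots,V_m\in[-K,2K]$ be adapted, with $K\ge1$. Suppose each has conditional density at most 1 given the past. Put*

$$Z(J)=\sum_{i=1}^m\big(\mathbf 1\{V_i\in J\}-\mathbb P(V_i\in J\mid\text{past})\big).$$

*For $x\ge1$, with probability at least $1-e^{-x}$,*

$$\sup_y|Z((-\infty,y])|\le C\sqrt{m(x+\log2K)} .$$

*Proof.* Put $\Lambda=x+\log2K$. We may assume $\Lambda<m$, since $|Z|\le m$. Let $j_*\ge1$ be the least integer with $2^{-j_*}\le\sqrt{\Lambda/m}$.

Level $0$ consists of the half-lines $(-\infty,k]$ with integer $k\in[-K,2K]$. For $1\le j\le j_*$, level $j$ consists of the intervals $(k2^{-j},(k+1)2^{-j}]$ that meet $[-K,2K]$. Level $j$ has at most $5K2^j$ members, and for each of them $Z$ has predictable variation at most $m2^{-j}$.

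Apply Freedman's inequality at level $j$ with $y_j=\Lambda+2j+3$. The total failure probability is at most $\sum_{j\ge0}10K2^je^{-y_j}\le e^{-x}$.

A half-line with endpoint in $2^{-j_*}\mathbb Z$ is a disjoint union of at most one member of each level, together with sets on which $Z$ vanishes. Outside the failure event, its value of $|Z|$ is therefore at most

$$\sum_{j=0}^{j_*}\Big(\sqrt{2m2^{-j}y_j}+y_j\Big)\le C\sqrt{m\Lambda}.$$

Here we used $y_j\le(2j+4)\Lambda$, and $\Lambda\le2^{1-j}\sqrt{m\Lambda}$ for $j\le j_*$. By monotonicity, passing to an arbitrary endpoint costs at most $m2^{-j_*}\le\sqrt{m\Lambda}$. ∎

Taking left limits shows that the same supremum controls open half-lines.

**Lemma 2.** *Let $E_t=\{x:s_t(x)\le\hat Q_t\}$. Then*

$$\big|\mathbb P(Y_t\in\mathcal C_t\mid\mathcal F_{t-1})-P_t(E_t)\big|\le16\min(1,L\omega_t),\tag{6}$$

$$\big\|\bar P_t(E_t)-(1-\alpha_t)\big\|_p\le C\eta_p+\gamma.\tag{7}$$

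*Proof.* As observed in [3], $\alpha_t\in[-\gamma,1+\gamma]$. Indeed, the level cannot decrease when it is negative, cannot increase when it exceeds one, and moves by at most $\gamma$.

If $k_t\notin\{1,\dots,n\}$, then $\mathcal C_t$ and $E_t$ are both empty or both equal to $\mathbb R^I$. In that case (6) is trivial and $|\bar P_t(E_t)-(1-\alpha_t)|\le\gamma+1/n$. The remaining pathwise statements concern the event $1\le k_t\le n$, on which $|k_t/n-(1-\alpha_t)|\le2/n$.

*Step 1: comparing scores.* Write $g=\|A_t-A_t^\circ\|$ and $a=\bar R_t-c_t$. For $i\in W_t\cup\{t\}$, put

$$S_i=Ls_t(\epsilon_i),\qquad\tilde S_i=\min\{K,\ L\hat\epsilon_{t,i}^\top A_t\hat\epsilon_{t,i}\},\qquad\zeta_i=\|\Delta_i-a\|.$$

Both $S_i$ and $\tilde S_i$ lie in $[0,K]$, and $\zeta_i=\|\hat\epsilon_{t,i}-(\epsilon_i-c_t)\|$. We claim that

$$|\tilde S_i-S_i|\le\min\{K,\ 16Lb^2g+6Lrb\,\zeta_i\}.\tag{8}$$

If $\zeta_i>2b$, this is trivial because $6Lrb\zeta_i>K$. Otherwise $\|\hat\epsilon_{t,i}\|\le4b$ and $\|\epsilon_i-c_t\|\le2b$. Replacing $A_t$ by $A_t^\circ$ then changes the score by at most $16b^2g$. Replacing $\hat\epsilon_{t,i}$ by $\epsilon_i-c_t$ changes it by at most $6rb\zeta_i$ more. This proves (8).

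*Step 2: the test point.* Put $q=\min(K,L\hat Q_t)$. Then

$$\{\tilde S_t<q\}\subseteq\{Y_t\in\mathcal C_t\}\subseteq\{\tilde S_t\le q\},\qquad P_t(E_t)=\mathbb P(S_t\le q\mid\mathcal F_{t-1}).$$

For $i=t$, the right side of (8) is at most $16L\omega_t$, which is $\mathcal F_{t-1}$-measurable. Since $S_t$ has conditional density at most 1, (6) follows.

*Step 3: a predictable envelope.* Relabel the window as $1,\dots,n$. The variable $\zeta_i$ is not predictable, because $a$ depends on the whole window. We therefore introduce

$$\bar\Delta_i=\frac1i\sum_{l\le i}\Delta_l,\qquad\zeta_i'=\|\Delta_i-\bar\Delta_i\|,$$

which are predictable. By Jensen's inequality, $\|\bar\Delta_i-a\|^2\le i^{-1}\sum_{l\le i}\zeta_l^2\le n\nu_t^2/i$. Hence

$$|\zeta_i-\zeta_i'|\le\nu_t\sqrt{n/i},\qquad\frac1n\sum_i\zeta_i'\le3\nu_t .$$

Split the window into blocks $J_j=\{i\le n:2^j\le i<2^{j+1}\}$, $0\le j\le\log_2n$. Define

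$$h_i=\min\{K,6Lrb\,\zeta_i'\},\qquad H_j=16Lb^2g+6Lrb\,\nu_t\sqrt{n/2^j}.$$

By (8), $|\tilde S_i-S_i|\le h_i+H_j$ for $i\in J_j$. Since $\sum_j2^{j/2}\le4\sqrt n$,

$$\sum_j\sum_{i\in J_j}(h_i+H_j)\le42\,nL\omega_t.\tag{9}$$

*Step 4: counting ranks.* Fix a position in the list, and form $S_i$ with that pair. The variables $S_i\pm h_i$ are adapted, lie in $[-K,2K]$, and have conditional densities at most 1. Let $Z_j$ be the supremum in Lemma 1 on block $J_j$, maximized over both signs and all $N$ pairs. A union bound and integration of the tail give

$$\|Z_j\|_p\le C\sqrt{2^j(p+\log2KN)} .$$

Thus $Z=\sum_jZ_j$ satisfies $\|Z\|_p\le C\sqrt{n(p+\log2KN)}$.

Now use the selected pair, and put $F_i(y)=P_i(\{x:Ls_t(x)\le y\})$. Each $F_i$ is 1-Lipschitz, and $\sum_iF_i(q)=n\bar P_t(E_t)$. The bound $Z_j$ is uniform in the threshold, so it applies at the random thresholds $q\pm H_j$. Together with (9), it gives

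$$k_t\le\#\{i:\tilde S_i\le q\}\le\sum_j\#\{i\in J_j:S_i-h_i\le q+H_j\}\le n\bar P_t(E_t)+42nL\omega_t+Z,$$

$$k_t-1\ge\#\{i:\tilde S_i<q\}\ge\sum_j\#\{i\in J_j:S_i+h_i<q-H_j\}\ge n\bar P_t(E_t)-42nL\omega_t-Z.$$

Since also $|\bar P_t(E_t)-k_t/n|\le1$, we obtain

$$|\bar P_t(E_t)-k_t/n|\le42\min(1,L\omega_t)+(Z+1)/n .$$

This proves (7). ∎

**Proof of Theorem 1.** Put $D_t=P_t(E_t)-\bar P_t(E_t)$ and $z_t=\alpha_t-\alpha$. By Lemma 2,

$$G_t=-z_t+D_t+e_t,\qquad[e]_p\le C\eta_p+\gamma .$$

Since $\alpha-\mathbf 1\{Y_t\notin\mathcal C_t\}=G_t-\xi_t$, the ACI update becomes

$$z_{t+1}=(1-\gamma)z_t+\gamma(D_t+e_t-\xi_t),\qquad z_{T+1}=0 .$$

Solving this recursion yields the exact identity

$$G_t=M_t+(\mathcal HD)_t+(\mathcal He)_t.\tag{10}$$

We have $\sum_j\rho_j\le1$ and $\sum_j\rho_j^2\le\gamma$. The first inequality gives $\|(\mathcal Hx)_t\|_p\le2[x]_p$ for any sequence $x$. The second, with the Azuma–Hoeffding inequality, gives $\|M_t\|_p\le C\sqrt{p\gamma}$. As $|D_i|\le d_i$, (5) follows from (10).

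To prove (4), we replace $D$ by $B$. For $T<i\le t$, the sets $E_i$ and $E_i^*$ are sublevel sets of the same function, so they are nested. Also $P_i(E_i^*)=1-\alpha$. By (3) and (6),

$$|D_i-B_i|\le v_iP_i(E_i\triangle E_i^*)+v_i^2\le v_i|G_i|+16\min(1,L\omega_i)+v_i^2 .$$

Insert (10) for $G_i$. Using $v_i\le1$, $|D|\le2v$ and Hölder's inequality,

$$\|v_iG_i\|_p\le[v]_{2p}\big(C\sqrt{p\gamma}+4[v]_{2p}\big)+2[e]_p\le C\big([v]_{2p}^2+p\gamma+\eta_p\big).$$

Hence $[D-B]_p\le C([v]_{2p}^2+p\gamma+\eta_p)$, and (10) gives (4). ∎

### A.2 Proof of Corollary 1

Here $d=v=B=0$. We first absorb the sampling term of $\eta_2$. Let $\bar\epsilon_t$ be the mean of the errors in $W_t$. The window average of $\hat\epsilon_{t,i}-\epsilon_i$ equals $-\bar\epsilon_t$, so $\nu_t\ge\|\bar\epsilon_t\|$.

Since $\mathbb P(\epsilon^\top A\epsilon\le y)\le Ly$, we have $r\,\mathbb E\|\epsilon\|^2\ge\mathbb E\,\epsilon^\top A\epsilon\ge1/(2L)$. Therefore

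$$L^2\mathbb E\omega_t^2\ge\frac{L^2r^2b^2\,\mathbb E\|\epsilon\|^2}{n}\ge\frac K{8n}.$$

As $2+\log2K\le3K$, this gives $\eta_2\le CL[\omega]_2$. The first claim now follows from (5).

By (4), $\|G_t-M_t\|_2\le C(\eta_2+\gamma)$. Orthogonality of martingale differences gives

$$\mathbb EM_t^2=\sum_j\rho_j^2\,\mathbb E\big[(\alpha-G_{t-j})(1-\alpha+G_{t-j})\big],\qquad\text{while}\qquad\sigma_t^2=\alpha(1-\alpha)\sum_j\rho_j^2 .$$

Thus $|\mathbb EM_t^2-\sigma_t^2|\le[G]_1\sum_j\rho_j^2$. If $\sigma_t=0$, then $M_t=0$. Otherwise divide by $\sigma_t$ and apply (5):

$$\big|\|M_t\|_2-\sigma_t\big|\le\sqrt{\frac{\gamma}{\alpha(1-\alpha)}}\,[G]_1\le C_\alpha(\eta_2+\gamma).$$

This proves the second claim. ∎

### A.3 Proof of Theorem 2

We first show that, if $t'=t-j>T$ and $1\le j\le n$, then

$$|B_t-B_{t'}|\le w_t+4v_t(v_t+u_t).\tag{11}$$

Write $\pi_t=P_t-\bar P_t$. Then

$$B_t-B_{t'}=(\pi_t-\pi_{t'})(E_{t'}^*)+\big[\pi_t(E_t^*)-\pi_t(E_{t'}^*)\big].$$

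Since $\pi_t-\pi_{t'}=n^{-1}\sum_{i=1}^n(P_t-P_{t-i}-P_{t-j}+P_{t-i-j})$, the first term is at most $w_t$ in absolute value. Applying (3) to the two set differences bounds the second by $v_tP_t(E_t^*\triangle E_{t'}^*)+2v_t^2$.

Let $E'=\{x:s_t(x)\le q_{t'}\}$. On the ball of radius $b$, a point of $E'\triangle E_{t'}^*$ satisfies $|s_t(x)-q_{t'}|\le\sup|s_t-s_{t'}|$. Hence $P_t(E'\triangle E_{t'}^*)\le2u_t$. The sets $E'$ and $E_t^*$ are nested, and $t'\in W_t$, so

$$P_t(E'\triangle E_t^*)=|P_t(E')-P_{t'}(E_{t'}^*)|\le2u_t+d_t .$$

Thus $P_t(E_t^*\triangle E_{t'}^*)\le4u_t+2v_t$, which proves (11).

Next, write

$$(\mathcal HB)_t=(1-\gamma)^{t-T-1}B_t+\sum_{j=1}^{t-T-1}\rho_j(B_t-B_{t-j}).$$

Each $B_t-B_{t-j}$ telescopes into $\lceil j/n\rceil$ differences covered by (11). Moreover,

$$\sum_j\rho_j\lceil j/n\rceil\le1+\frac1{\gamma n}\le2 .$$

Since $|B_t|\le1$, Hölder's inequality gives

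$$\|(\mathcal HB)_t\|_p\le(1-\gamma)^{t-T-1}+2[w]_p+8[v]_{2p}\big([v]_{2p}+[u]_{2p}\big).$$

If $p\gamma\le1$, combine this with (4) and the bound on $M_t$. If $p\gamma>1$, the theorem is trivial because $|G_t|\le1$. ∎

### A.4 Proof of Corollary 2

Constants in this proof depend on $I$ and $\Psi$. Let $c_t$ and $\Sigma_t$ be the mean and covariance of $\bar P_t$. Use the single deterministic pair $(c_t,\Psi(\Sigma_t))$, with $b=1$.

*Regularity.* The density bounds place $\Sigma_t$ in the compact set $\{\Sigma:\frac12\mathrm{Cov}(\mu)\preceq\Sigma\preceq\mathrm{Id}\}$. On a neighborhood of this set, $\Psi$ is Lipschitz and its eigenvalues are bounded above and away from zero. Comparing volumes of ellipsoids gives

$$P_i(q<s_t\le q')\le\tfrac32\det(A_t^\circ)^{-1/2}\big(q'^{I/2}-q^{I/2}\big)\qquad(0\le q\le q').$$

Since $I\ge2$ and $s_t$ is bounded on the ball, Assumption 2 holds with $r,L\le C$.

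*Estimation error.* The errors are independent and bounded. So the window averages of $\epsilon_i$ and $\epsilon_i\epsilon_i^\top$ are within $Cn^{-1/2}$, in $L^2$, of the corresponding moments of $\bar P_t$.

Put $\tilde\nu_t^2=n^{-1}\sum_{i\in W_t}\|\Delta_i\|^2$. Replacing $\epsilon_i$ by $R_i$ changes these two averages by at most $\tilde\nu_t$ and $2\tilde\nu_t+\tilde\nu_t^2$. Also

$$\nu_t\le\|\Delta_t\|+2\tilde\nu_t+\|\bar\epsilon_t-c_t\| .$$

Thus $\nu_t$ and $\min(1,\|\hat\Sigma_t-\Sigma_t\|)$ both have $L^2$ norm at most $C(n^{-1/2}+\bar\nu)$. The local Lipschitz property gives

$$\min(1,\|A_t-A_t^\circ\|)\le C\min(1,\|\hat\Sigma_t-\Sigma_t\|).$$

Hence $\eta_2\le C(n^{-1/2}+\bar\nu)$.

*Drift.* If $\beta\le1$, then $d_t\le(n\delta)^\beta$, and we apply (5).

If $\beta>1$, densities at most $n$ steps apart differ by at most $n\delta$, so $v_t\le2n\delta$. For $j\le n$, we also have $\|\bar P_t-\bar P_{t-j}\|_{\rm TV}\le n\delta$. The reference center and matrix therefore move by at most $Cn\delta$, and $u_t\le Cn\delta$. The density of the second difference defining $w_t$ is

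$$\int_0^{i\delta}\big[\partial_y\varphi(\delta t-y,x)-\partial_y\varphi(\delta t-\delta j-y,x)\big]\,dy,$$

so $w_t\le(n\delta)^\beta$. We apply Theorem 2, using $n\delta\le2$ and $(1-1/n)^{n\log n}\le1/n$.

In both cases $\|G_t\|_2\le C(n^{-1/2}+(n\delta)^\beta+\bar\nu)$. The choice of $n$ completes the proof. ∎

### A.5 Proof of Theorem 3

Let $\chi(x)=2\|x\|^I-1$, which is uniform on $[-1,1]$ under $\mu$. For $|\theta|\le1/2$, let $Q_\theta$ have $\mu$-density $1+\theta\chi$. These laws have mean zero, and $\mathrm{KL}(Q_\theta\|\mu)\le\int\theta^2\chi^2\,d\mu=\theta^2/3$. Put $\theta_0=\frac14\min(\alpha,\frac12-\alpha)$.

**Lemma 3.** *There is $c_0=c_0(I,\alpha)>0$ such that, for every convex $U$ and all $|\theta|,|\theta'|\le\theta_0$,*

$$|Q_\theta(U)-(1-\alpha)|+|Q_{\theta'}(U)-(1-\alpha)|\ge c_0|\theta-\theta'| .$$

*Proof.* If $|\mu(U)-(1-\alpha)|>2\theta_0$, each term on the left exceeds $\theta_0$, and any $c_0\le1$ works.

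Otherwise, the left side is at least $|\theta-\theta'|\,|\int_U\chi\,d\mu|$, and $\mu(U)$ lies in a fixed closed subinterval of $(1/2,1)$. We may take $U$ to be a compact convex subset of the ball. By the Blaschke selection theorem and the continuity of volume on convex bodies [20], these sets form a compact family on which $U\mapsto\int_U\chi\,d\mu$ is continuous. It suffices to show that this integral never vanishes.

Since $\mu(U)>1/2$, the origin is interior to $U$. Let $y\in(0,1]$ be the $I$-th power of the radial function of $U$ in a uniformly random direction. In polar coordinates,

$$\mu(U)=\mathbb Ey,\qquad\int_U\chi\,d\mu=-\mathbb E[y(1-y)].$$

The last quantity is negative, because $y>0$ and $\mathbb Ey<1$. ∎

Suppose two models have $P_t=Q_\theta$ and $P_t=Q_{\theta'}$, and the laws of the rule's input are within $1/2$ in total variation. Integrating Lemma 3 against the minimum of these two laws gives

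$$\mathbb E_\theta|G_t|+\mathbb E_{\theta'}|G_t|\ge\tfrac12c_0|\theta-\theta'|.\tag{12}$$

**Proof of (a).** Let $\psi(y)=(1-y^2)_+^2$ and $\ell=\delta^{1/(2\beta+1)}$. Compare $\varphi\equiv1$ with

$$\varphi(y,x)=1+c_1\ell^\beta\,\psi\Big(\frac{y-\delta t}{\ell}\Big)\chi(x).$$

Both $\psi$ and $\psi'$ are bounded and Lipschitz. So both models lie in $\mathcal P(\beta,\delta)$ for a small $c_1\le\theta_0$ that does not depend on $\beta$ or $\delta$.

The models differ at no more than $\ell/\delta$ times before $t$. Their Kullback–Leibler divergence is therefore at most $c_1^2\ell^{2\beta+1}/(3\delta)=c_1^2/3$. By Pinsker's inequality, (12) applies with $|\theta-\theta'|=c_1\ell^\beta$. This proves (a).

**Proof of (b).** First compare the i.i.d. models $Q_0$ and $Q_{\theta_0/\sqrt n}$. The rule sees only $n$ observations, so Pinsker's inequality and (12) give a lower bound of order $n^{-1/2}$.

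Next, let $t_0=t-(n+1)/2$ and $\delta'=\min(\delta,1/n)$. Compare the two models

$$P_i=Q_{\pm\theta_0\sin(\delta'(i-t_0))} .$$

Both lie in $\mathcal P(\beta,\delta)$. Reflection about $t_0$ maps the window onto itself and exchanges the two models. The unordered window therefore has the same law under both. At time $t$, the two parameters differ by

$$2\theta_0\sin\big(\delta'(n+1)/2\big)\ge\tfrac12\theta_0\min(n\delta,1).$$

So (12) gives a lower bound of order $\min(n\delta,1)$. Finally, $\max\{n^{-1/2},\min(n\delta,1)\}\ge\delta^{1/3}$ for every $n$, which proves (b).

**Proof of (c).** Let $A_t=A=1$. Let the errors be i.i.d., uniform on $[-2,-1]$ with probability $3/4$ and uniform on $[4,5]$ otherwise. They have mean zero, and the assumptions hold with $b=5$, $r=1$ and $L=3/8$.

Take $\Delta_i=0$ in the window and $\Delta_{T+1}=\nu$, for any fixed $\nu\in(0,1-4\alpha)$. As $n\to\infty$, $\bar R_{T+1}\to0$ and $\hat Q_{T+1}\to(5-4\alpha)^2$ in probability. Hence

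$$G_{T+1}\to\mathbb P(|\epsilon+\nu|\le5-4\alpha)-(1-\alpha)=-\nu/4,\qquad\omega_{T+1}\to5\nu .$$

Both sequences are bounded, so they converge in $L^2$. The ratio $\|G_{T+1}\|_2/(L\|\omega_{T+1}\|_2)$ tends to $2/15>1/8$. Since $\nu$ can be arbitrarily small, this proves (c). ∎
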